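# Maximum Matching and a Simple Polyhedron Whose Vertices Are Nested Blossoms

Claude

*Autonomous unpublished manuscript*

The inequalities of the matching polyhedron of a graph, together with the redundant ones for even sets of nodes, are given explicit new right sides of polynomial size. The resulting polyhedron is simple, and the basis at every vertex has determinant ±1. Its vertices correspond one-to-one to the ways of shrinking the graph, with a root adjoined, to a single node by means of odd circuits and one star. When these right sides break the ties, the simplex method with Dantzig's rule, started at the origin, finds a maximum-weight matching in strongly polynomial time. A simple unimodular perturbation exists also without the even sets, and, with them, for arbitrary positive integer node capacities $b$. Consequently the $b$-matching polyhedron (without edge capacities) has diameter bounded by a polynomial independent of $b$.

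## Section 1

A polyhedron is constructed here whose vertices are the systems of nested blossoms of a graph.

Edmonds [11] characterizes maximum-weight matchings twice. His theorem (P) gives the inequalities of a polyhedron C whose vertices are the matchings. His theorem (M) certifies a matching by a sequence of graphs, each obtained from the last by shrinking an odd circuit. Such a sequence carries much more information than a vertex of C, and he remarks that it carries more than a certificate requires. We ask whether these sequences are themselves the vertices of a polyhedron.

They are, provided the shrinking is continued until one node is left. The polyhedron, D, comes from the inequalities of C and some redundant ones by changing the right sides. The extra information in a shrinking is exactly what is needed to remove the degeneracy of C.

This degeneracy is considerable. At a perfect matching of a complete graph, exponentially many inequalities are tight. Already on four nodes there is a feasible basis of determinant 2. A generic perturbation makes any polyhedron simple, but it gives no control over which bases survive. For D they can all be listed and all are unimodular, and the simplex method passes through only polynomially many of them.

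For bipartite graphs there is a classical theory of this kind. The bases are trees, a perturbation selects Cunningham's strongly feasible trees [7], and Orlin [15] showed that Dantzig's rule is then polynomial for the assignment problem; see also Akgül [2]. That theory has total unimodularity at its disposal.

For general graphs, Cunningham and Marsh [8] proved that integer weights admit an integer optimum dual solution. Section 6 strengthens this: one perturbation, the same for all weights, makes the dual optimum unique and its basis unimodular. O'Shea and Sebő [16] proved the corresponding property for stable sets in perfect graphs.

Bunch [5] gave a simplex-based primal-dual cutting-plane algorithm for matching. Chandrasekaran, Végh, and Vempala [6] gave a polynomial cutting-plane method that calls a linear programming solver. Both change the linear program as they proceed. For 0,1-polyhedra in general, [3] bounds the nondegenerate pivots of certain rules, and [14] and [4] design special rules for limiting degenerate pivots. In section 7 the program is fixed, the rule is Dantzig's, and every pivot is counted. Each pivot takes polynomial time although there are exponentially many inequalities. I know of no earlier result of this kind for nonbipartite matching. No gain in speed over the blossom algorithm is claimed.

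Two ingredients are borrowed. Ahn and Guha [1] perturb the odd-set inequalities, for approximation algorithms, so that the nearly tight ones form a laminar family. The calculation of dual variables from the best matchings that miss one node goes back to Gabow and is developed in [9] and [12]; compare also Sebő's potentials [18]. Apart from standard linear programming, the only result used without proof is a diameter bound of Dadush and Hähnle [10], stated in section 8.

## Section 2

Let G be a simple graph with node set $V$ and edge set $E$, where $|V|=n\ge2$ and $|E|=m\ge1$. Write $\delta(v)$ for the edges of G at $v$, $E[S]$ for the edges with both ends in $S$, and $x(A)$ for $\sum_{e\in A}x_e$. We consider the following inequalities, called *rows*.

(1) $-x_e\le0$, for $e\in E$.

(2) $x(\delta(v))\le1$, for $v\in V$.

(3) $x(E[S])\le\lfloor|S|/2\rfloor$, for $S\subseteq V$ with $|S|\ge2$.

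They define C. The system in [11] has (3) only for odd $|S|$. The rows for even $|S|$ follow from (1) and (2). Rows with different indices are regarded as different even if their coefficients agree.

A *basis* is a set of $m$ linearly independent rows. It is *feasible* if the point where they are all tight satisfies the other rows. A weight vector $c$ is a unique linear combination of the rows of a basis, and the coefficients are its *multipliers*.

Let $Ax\le\beta$ define a bounded polyhedron in $\mathbb R^E$. A nonempty polyhedron $Ax\le\beta^*$ is a *resolution* of this system if, at each of its vertices, exactly $m$ rows are tight, these rows have determinant ±1, and they form a feasible basis of $Ax\le\beta$.

The cones spanned by these bases cover $\mathbb R^E$. Each basis is also feasible and nondegenerate for the right side $\beta+\varepsilon\beta^*$, for every $\varepsilon>0$. So that right side has exactly the same feasible bases, and a resolution amounts to an arbitrarily small perturbation. In other language, it is a regular unimodular triangulation of the normal fan whose rays are among the given rows.

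Put
$$K=n^2+n+1,\qquad \varphi(k)=k(k+K),\qquad N=\varphi(n)=n(n+1)^2 .$$
Let D be defined by the rows (1), the rows (2) with right side $N$, and the rows (3) with right sides
$$\beta_S=\tfrac12\big(|S|N-\varphi(n+1-|S|)\big)\ \text{ for odd }|S|,\qquad \beta_S=\tfrac12\big(|S|N-\varphi(|S|)\big)\ \text{ for even }|S|.$$
Since $K$ is odd, $\varphi$ takes even values, and the $\beta_S$ are positive integers. Thus D is bounded and has the origin as a vertex.

**THEOREM (D):** *D is a resolution of the system* (1), (2), (3).

For a triangle, D consists of the nonnegative triples in which each term is at most 33, each sum of two is at most 48, and the total is at most 65. It has 16 vertices.

## Section 3

Adjoin to G a *root* $r$ and an edge $rv$ for each $v\in V$. Call the new node set $W$ and the new edge set $E^+$. For $x\in\mathbb R^{E^+}$ and $U\subseteq W$, let $d(U)$ be the sum of $x$ over the edges with exactly one end in $U$. For $S\subseteq V$,

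(4) $2x(E[S])=\sum_{v\in S}d(v)-d(S)$, and $d(S)=d(W-S)$.

Give each node of $V$ parity 1, and give $r$ the parity of $n+1$. A subset of $W$ is *odd* if the sum of its parities is odd, and *even* otherwise. Then $W$ is odd, so exactly one of $S$ and $W-S$ is odd. We index the row (3) of $S$ by that one. Put
$$g(U)=\varphi(|W-U|).$$
Let $x_{rv}$ be the slack in the row (2) of $v$. By (4), D becomes the set of nonnegative $x\in\mathbb R^{E^+}$ such that

(5) $d(U)\ge g(U)$ for every odd $U$, with equality for $U=\{v\}$, $v\in V$.

For $U=W$ both sides are zero.

A family of sets is *laminar* if any two members are disjoint or nested. A *nest* is a pair $(\mathcal L,F)$, where $F\subseteq E^+$ and $\mathcal L$ is a laminar family of odd sets containing $W$ and all $\{v\}$, $v\in V$. The members other than these singletons $\{v\}$ are its *blossoms*. Let $R$ be the smallest blossom containing $r$. It may be $\{r\}$, and it may be $W$.

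The *parts* of a blossom $B$ are the maximal members of $\mathcal L$ properly contained in $B$. When $B=R$ there is one further part, the node $r$, called the *center*. The parts partition $B$.

For $e\in E^+$, let $B(e)$ be the smallest blossom containing both ends of $e$. Let $H_B$ be the multigraph whose nodes are the parts of $B$ and whose edges are the $e\in F$ with $B(e)=B$.

A nest is a *complete shrinking* if

(a) $H_B$ is a circuit for every blossom $B\ne R$;

(b) $H_R$ is a star about the center, possibly with no edges.

Each circuit in (a) has odd length, because $B$ and its parts are odd. Contracting the graphs $H_B$ from the inside out reduces $W$ to one node. The circuits are contracted as in theorem (M). The star gathers into the root the shrunken nodes that are left exposed, and shrinking then goes on. The nest records no order among disjoint blossoms.

The *rows of a nest* are the row (1) or (2) for each edge of $E^+-F$, and the row (3) for each blossom other than $W$. Their number is

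(6) $(m+n-|F|)+(|\mathcal L|-n-1)=m-(|F|-|\mathcal L|+1)$.

Let $k_B$ be the number of parts of $B$, not counting the center. Then $\sum_Bk_B=|\mathcal L|-1$. In a complete shrinking $H_B$ has $k_B$ edges, so there are exactly $m$ rows. Each circuit lowers the number of nodes by at least two. Hence at most $n/2$ of the rows are of type (3), and $|F|\le3n/2$.

**THEOREM (S):** *The vertices of D correspond one-to-one to the complete shrinkings. The rows tight at a vertex are exactly the rows of its shrinking.*

Theorems (D) and (S) are proved together in the next two sections.

## Section 4

Let $x$ be any point of D. Let $F$ be its support in $E^+$, and let $\mathcal L$ consist of the odd sets for which (5) is tight.

(7) *The family $\mathcal L$ is laminar.*

PROOF: Suppose $U,T\in\mathcal L$, with $U\cap T$, $U-T$ and $T-U$ all nonempty. If $U\cap T$ is odd, so is $U\cup T$. Since $x\ge0$ and $\varphi$ is strictly convex,
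$$d(U)+d(T)\ge d(U\cap T)+d(U\cup T)\ge g(U\cap T)+g(U\cup T)>g(U)+g(T).$$
Otherwise $U-T$ and $T-U$ are odd. Since $\varphi$ is strictly increasing,
$$d(U)+d(T)\ge d(U-T)+d(T-U)\ge g(U-T)+g(T-U)>g(U)+g(T).$$
Both cases contradict tightness. ∎

Thus $(\mathcal L,F)$ is a nest, and its rows are the rows tight at $x$.

(8) *Every $H_B$ is connected.*

PROOF: Otherwise $B$ splits into two nonempty sets with no edge of $F$ between them. One of the two, $Z$, is odd. Then $d(Z)\le d(B)=g(B)<g(Z)$, contrary to (5). ∎

(9) *If a part other than the center meets exactly one edge of $H_B$, that edge leads to the center.*

PROOF: Suppose the only edge at the part $U$ leads to a part $T$, and neither is the center. Then $Z=B-U-T$ is odd. Write $x(X,Y)$ for the sum of $x$ over the edges between $X$ and $Y$. We have $x(Z,U)=0$, and
$$x(Z,W-B)\le d(B)-x(U,W-B),\qquad x(Z,T)\le d(T)-x(U,T).$$
The two subtracted terms add up to $d(U)$. Hence $d(Z)\le g(B)+g(T)-g(U)$. On the other hand,
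$$g(Z)-g(B)\ge K(|U|+|T|),\qquad g(T)-g(U)\le K(|U|-|T|)+n^2 .$$
Therefore $g(Z)-d(Z)\ge2K|T|-n^2>0$, contrary to (5). ∎

By (8), $H_R$ has at least $k_R$ edges. For $B\ne R$, (8) and (9) show that every node of $H_B$ has degree at least two, so $H_B$ has at least $k_B$ edges. Summing gives $|F|\ge|\mathcal L|-1$. By (6), *at no point of D are more than $m$ rows tight.*

At a vertex at least $m$ rows are tight, so each $H_B$ has exactly $k_B$ edges. For $B\ne R$ it is then a circuit. The graph $H_R$ is a tree, and by (9) it is a star about the center. So every vertex yields a complete shrinking, and different vertices yield different ones.

(10) *The rows of any complete shrinking have determinant ±1.*

PROOF: Give the rows arbitrary integer right sides and read them as equations. It suffices to find an integer solution.

Let $a_v$ be the right side of the row (2) of $v$, taking $a_v=0$ if that row is absent. Put $x_{rv}=a_v-x(\delta(v))$ and $a_r=a(V)$. By (4), the equations amount to prescribing an integer $x_e$ for each $e\in E^+-F$ and an integer $d(U)$ for each $U\in\mathcal L$, where
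$$d(U)\equiv a(U)\pmod 2 .$$

We solve from $W$ inward. Suppose the edges leaving $B$ have received integer values with the prescribed sum $d(B)$. For each part $U$ other than the center, the edges of $H_B$ at $U$ must then have a known integer sum $t_U$. In a star this gives the values directly.

In an odd circuit, each edge must be half of an alternating sum of all the $t_U$. Edges outside $F$ that join two parts are counted twice in $\sum t_U$, so
$$\sum t_U\equiv\sum d(U)-d(B)\equiv\sum a(U)-a(B)=0\pmod 2 .$$
The values are again integers. ∎

## Section 5

Fix any complete shrinking. For each $v\in W$ we construct a set $J_v\subseteq F$ with the following property.

(11) For $U\in\mathcal L$, exactly one edge of $J_v$ leaves $U$ if $v\notin U$, and none does if $v\in U$.

Work from $W$ inward. When (11) holds for a blossom $B$, one part of $B$ contains either $v$ or an end of the edge of $J_v$ leaving $B$. We say that $v$ *enters* this part. If $B\ne R$, take the matching of the circuit that covers all the other parts. If $B=R$, take the star edge of each part, other than the center, that $v$ does not enter. Then (11) holds for the parts belonging to $\mathcal L$.

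The set $M_v=J_v\cap E$ is a matching of G that misses $v$. The rest of $J_v$ joins the root to the uncovered nodes of $V-v$. Every part is entered by its own nodes, so $F=\bigcup_vJ_v$.

By (4) and (11), the rows of the shrinking, with their original right sides, are all tight at the matching $M_r$. Thus they form a feasible basis of (1), (2), (3). With section 4, this proves theorem (D). Every $c$ has nonnegative multipliers in one of these bases, so theorem (P) of [11] is obtained along the way.

We next find the multipliers. Put $c_{rv}=0$. Let $\lambda_e$ be the multiplier of the row belonging to $e\in E^+-F$, and put $\lambda_e=0$ on $F$. Let $z_U$ be the multiplier of the blossom $U$, with $z_W=0$. By (4) there are numbers $p_v$, with $p_r=0$, such that for all $x\in\mathbb R^{E^+}$,

(12) $c\cdot x=\sum_{v\in V}p_v\,d(v)-\tfrac12\sum_Uz_U\,d(U)-\sum_e\lambda_ex_e$.

Put $q_v=c(M_v)$, and define the *height* of $e=uv\in E^+$ as
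$$h(e)=2q_r-q_u-q_v-c_e .$$

(13) *The edges of $H_B$ have a common height $h(B)$, where $h(R)=0$. Furthermore $\lambda_e=h(e)-h(B(e))$, and $z_U=h(B)-h(U)$ when the blossom $U$ is a part of the larger blossom $B$.*

PROOF: Let $\zeta(X)$ be the sum of $z_U$ over the blossoms $U\supseteq X$. Evaluating (12) at $J_r$ and at $J_v$ gives
$$q_r-q_v=p_v+\tfrac12\big(\zeta(r)-\zeta(v)\big).$$
The coefficient of $x_e$ in (12) is
$$c_e=p_u+p_v-\tfrac12\big(\zeta(u)+\zeta(v)\big)+\zeta(B(e))-\lambda_e .$$
Hence $h(e)=\zeta(r)-\zeta(B(e))+\lambda_e$. Put $h(B)=\zeta(r)-\zeta(B)$, and note that $\zeta(r)=\zeta(R)$. ∎

(14) *If all multipliers are nonnegative, then $M_v$ has maximum weight among the matchings of G that miss $v$.*

PROOF: Extend such a matching by root edges so that it covers each node of $V-v$ once. By parity, some edge leaves every odd set not containing $v$. Now compare with $J_v$ in (12). ∎

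It remains to show that every complete shrinking occurs at a vertex. We first show that nonnegative multipliers, extended by zero to all rows, are determined by $c$ alone. By (14) the heights of all edges are so determined.

By (13), the heights of blossoms do not decrease outward, and $h(e)\ge h(B(e))$ with equality on $F$. Consider the graph on $W$ formed by the edges of height at most $t$. Its components are the maximal blossoms of height at most $t$ and the remaining single nodes.

Hence $h(B(e))$ is the least $t$ for which the ends of $e$ lie in one component, and this determines $\lambda_e$. For an odd set $U\ne W$ with at least two nodes, the multiplier is the length of the set of $t$ for which $U$ is a component. For $U=\{r\}$ the same holds with $t$ restricted to $t\ge0$.

Now take any complete shrinking, and let $c$ be the sum of its rows. Its multipliers are all 1. A vertex of D maximizing $c$ yields a complete shrinking with nonnegative multipliers. These are the same multipliers, so the two shrinkings have the same $m$ rows and coincide. This proves theorem (S).

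## Section 6

The even sets allow right sides that are small and symmetric in the nodes. If only the existence of a resolution is wanted, they can be omitted.

**THEOREM (E):** *The system of* [11], *consisting of* (1), (2), *and the rows* (3) *with $|S|$ odd, has a resolution.*

PROOF: Number the nodes $v_1,\dots,v_n$. Give the row (2) of $v_i$ the right side $1-\varepsilon^i$. Give the row of $S$ the right side $(|S|-1)/2+\varepsilon^{n+1}\beta_S$.

Write a dual solution as $(y,z)$, with $y$ on the nodes and $z$ on the sets. Call it *best* for $c$ if it is optimum for the unperturbed system, and subject to this maximizes $y_{v_1}$, then $y_{v_2}$, and so on, and finally minimizes $\sum\beta_Sz_S$. We claim that the best solution is unique, and is integral when $c$ is.

Let $\nu$ be the maximum weight of a matching, and $\nu_v$ that of a matching missing $v$. For $t\ge0$, let $c'$ be $c$ lowered by $t$ on $\delta(v)$. The dual solutions for $c$ with $y_v\ge t$ are exactly the dual solutions for $c'$ with $t$ added to $y_v$. By theorem (P) and duality, their least value is $\max(\nu,t+\nu_v)$. So the largest $y_v$ in an optimum solution is $\nu-\nu_v$.

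Subtract this amount at $v_1$, repeat with the new weights at $v_2$, and continue. This determines $y$, which is integral when $c$ is. We are left with weights $c''$ all of whose optimum dual solutions have $y=0$.

Take the multipliers at a vertex of D maximizing $c''$. By theorem (D) they are the unique dual optimum for D, they are optimum for (1), (2), (3), and they are integral when $c''$ is.

A multiplier $z_S$ on an even set can be traded, at no cost, for $z_S/2$ on each node of $S$. Trading all of them gives an optimum for the system of [11], which must have $y=0$. So our multipliers already vanish on the nodes and on the even sets. They are therefore the unique minimizer of $\sum\beta_Sz_S$ among the optimum solutions for $c''$. The claim follows.

At the solution of any basis, the slack of any row is a polynomial in $\varepsilon$. Take $\varepsilon$ so small that each of these finitely many polynomials is identically zero or has constant nonzero sign on $(0,\varepsilon]$. The origin is then feasible. A feasible basis stays feasible for all smaller $\varepsilon$, including zero. Hence, for $c$ in the cone of its rows, its multipliers are the best solution.

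Every integer vector in this cone is thus an integer combination of the rows, which forces the determinant to be ±1. Suppose a further row were tight. It would be tight for all smaller $\varepsilon$. For $c$ interior to the cone it could be given a small positive multiplier, and this would produce a second best solution. So exactly $m$ rows are tight. ∎

No bound on pivots is claimed for this second resolution.

## Section 7

A *pivot* releases a row with negative multiplier and follows the corresponding edge of D until another row becomes tight. Both bases are feasible for (1), (2), (3). So this is also an ordinary simplex pivot, possibly degenerate, for that system, and D serves only to break ties in the ratio test. *Dantzig's rule* releases a row with the most negative multiplier.

**THEOREM (A):** *Apply the simplex method to* (1), (2), (3), *even sets included, with ties in the ratio test broken by D. Each pivot takes $O(n^2)$ arithmetic operations.*

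*(i) From the origin, or from any complete shrinking, Dantzig's rule reaches an optimum basis in $O(n^5m\log n)$ pivots for arbitrary real weights. For integer weights of absolute value at most $c_{\max}\ge1$, it takes $O(n^5\log(nc_{\max}))$ pivots.*

*(ii) From the origin, a parametric rule, with ties in the weights broken lexicographically, takes $O(n^3)$ pivots.*

PROOF: The matchings $M_v$, and by (13) all multipliers, are found in $O(n^2)$ operations. So are the current vertex and the direction of the edge, by the proof of (10). We show that the ratio test involves only $O(n)$ rows.

Either an edge of $F$ falls to zero or a new blossom $U$ appears. Consider the nest at an interior point of the edge of D. It has $m-1$ rows, so by section 4 each $H_B$ is connected and has at most $k_B+1$ edges. Each $H_B$ therefore has at most three circuits. Unless $U$ is the new $R$, it is the union of the parts on one of these circuits.

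If $U$ is the new $R$, it consists of the center and some of its neighbors in $H_R$, and contracting it turns $H_R$ into a circuit. So $U$ includes all neighbors of degree one. Each other neighbor of the center accounts for a different edge of $H_R$ leaving $U$, so there are at most two such neighbors. This leaves at most four candidates. Each candidate row is tested in $O(n)$ operations, since the vertex and the direction have $O(n)$ nonzero components. The numbers that occur are integers of polynomial size, ratios of these, and combinations of the weights with small integer coefficients.

*(i)* The estimate is of the kind used in [15] and [13]. Let $x^*$ be an optimum vertex of D. Let $x$ be the current vertex, with multipliers $\mu_i$, the least being $-\Delta<0$. Let $s_i$ be the slack of row $i$ at $x^*$. Then
$$c\cdot(x^*-x)=-\sum\mu_is_i\le\Delta\sum s_i ,$$
the sums being over the current basis.

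The slacks of types (1) and (2) total at most $nN$. There are at most $n/2$ of type (3), each at most $nN/2$. So $\sum s_i\le\Gamma$, where $\Gamma=n^2N=n^3(n+1)^2$.

The next vertex is integral by (10), and the released row is not tight there. Its slack is therefore at least 1, and the pivot gains at least $\Delta$. Thus the gap $c\cdot(x^*-x)$ is multiplied by at most $1-1/\Gamma$ at each pivot, and is at least halved every $\Gamma$ pivots. When the gap is zero the basis is optimum, since D is nondegenerate. For integer weights the gap is an integer, initially at most $nNc_{\max}$. This gives the second bound in (i).

For real weights we use an argument of Goemans (see [17]). Let $c\cdot a_0,\dots,c\cdot a_\ell$ be the positive gaps at intervals of $\Gamma$ pivots. The $a_j$ are integer vectors with components at most $N$ in absolute value. The system
$$a_j\cdot u\ge2a_{j+1}\cdot u\quad(j<\ell),\qquad a_\ell\cdot u\ge1$$
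is satisfied by a multiple of $c$. By Cramer's rule it has a solution with all $|u_e|\le m!(3N)^m$. Hence $2^\ell\le a_0\cdot u\le mN\,m!(3N)^m$, and $\ell=O(m\log n)$.

*(ii)* By lexicographic perturbation, assume that no nonzero integer linear form vanishes at $c$. Number the nodes $v_1,\dots,v_n$, and let $E_k$ be the set of edges from $v_k$ to earlier nodes. In phase $k$, the rows (1) of the edges in $E_{k+1},\dots,E_n$ are *frozen* in the basis. The weights are $c$ lowered by $t$ on $E_k$, and $t$ descends from $+\infty$ to 0.

For large $t$, the final basis of the preceding phase has all unfrozen multipliers positive. Whenever one of them reaches zero we release its row. That row has a negative multiplier for $c$ itself, so this is a pivot in the above sense.

Two multipliers cannot vanish at the same $t$. They are independent integer forms in the weights, and eliminating $t$ would give a nonzero integer form vanishing at $c$. Thus each basis of the phase serves for an interval of $t$ of positive length. After phase $n$ the basis is optimum.

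By the proof of (14), $M_v$ is always a best matching that misses $v$ and uses no frozen edge. The best such matching avoiding $v_k$ is unique and independent of $t$. So is the best one covering $v_k$, if there is any. Hence $M_v$ changes at most once in the phase, and not at all for $v=v_k$. Each $q_v$ is a piecewise linear function of $t$ with at most one breakpoint.

Since $F=\bigcup J_v$, at most $n$ pivots of the phase change $F$. Each adds at most one edge. So at most $5n/2$ edges ever belong to $F$ during the phase. Add to these a formal loop at $r$, of height 0, to represent $h(R)$.

Every other pivot releases a blossom. By (13), two of the edges just listed then have equal heights at the current $t$ and unequal heights just above it. The difference of two heights has at most four breakpoints, so this happens at most five times for each pair. A phase therefore has $O(n^2)$ pivots. ∎

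For perfect matchings in a complete graph the even sets play no part. Let G be complete and $n$ odd, and hold the row of $S=V$ as an equation. The program is then the perfect matching program of the complete graph on $W$. Weights on root edges can be removed by means of the degree equations. Start at any complete shrinking with $V\in\mathcal L$. The set $\{r\}$ is not odd, so by (7) no odd set containing $r$, other than $W$, is ever tight. Only rows from [11] occur, and the proof of (i) applies unchanged to this face of D.

## Section 8

The construction extends to polyhedron I of [11]. Let each node have a positive integer capacity $b_v$. Let $C_b$ be defined by

(15) $x\ge0$; $\quad x(\delta(v))\le b_v$ for $v\in V$; $\quad x(E[S])\le\lfloor b(S)/2\rfloor$ for all $S\subseteq V$ with $|S|\ge2$.

**THEOREM (B):** *The system* (15) *has a resolution. Any two vertices of $C_b$ are joined by a path of $O((mn)^{3/2}\log n)$ edges of $C_b$, whatever the capacities.*

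PROOF: Give $v$ the parity of $b_v$, and $r$ the parity of $b(V)+1$. Define $\varphi$, $N$ and $g$ as before, but with a constant $K>n^2$ to be chosen large. Put $L=K(n+1)$. Let $D_b$ consist of the nonnegative $x\in\mathbb R^{E^+}$ with
$$d(v)=N+(b_v-1)L\ \text{ for }v\in V,\qquad d(U)\ge g(U)\ \text{ for odd }U .$$
By (4) this is (15) with new right sides, and the origin of $\mathbb R^E$ satisfies it. Odd sets of the form $\{v\}$ or $W-v$ index no row. Their inequalities hold automatically, the latter strictly.

In a nest we now admit all $\{v\}$, $v\in V$, odd or not. Then (6), (7) and (8) hold as before. Put $\kappa_U=b_v$ for $U=\{v\}$, and $\kappa_U=1$ for a blossom. At a point of $D_b$, every $U\in\mathcal L$ satisfies
$$d(U)=\kappa_UL-K|U|+|W-U|^2 .$$

In place of (9), we show that $H_B$ is not bipartite for $B\ne R$. Suppose it is. The sum of $\kappa_U$ over the parts is odd, so it is larger on one color class than on the other. Let these classes comprise $a$ and $a'\ge1$ nodes of $W$, respectively. The sum of $d(U)$ over the first class, less the sum over the second, is at most $d(B)$. Hence
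$$L-Ka+Ka'-n^2a'\le L-Ka-Ka'+n^2 ,$$
contrary to $K>n^2$.

The count of section 4 now shows that exactly $m$ rows are tight at each vertex. There $H_R$ is a tree, and every other $H_B$ is connected with just one circuit, which is odd. The proof of (10) still applies: one solves first for pendant edges, which preserves the parity of $\sum t_U$. So the determinant is ±1.

Fix a vertex $x$ and its nest. For $v\in W$, let $x^v$ be the vector supported on $F$ with
$$d(U)=\kappa_U-[v\in U]\quad\text{for all }U\in\mathcal L ,$$
where the bracket is 1 or 0 according as the statement is true or false. These values satisfy the congruences in the proof of (10), with $a_u=b_u-[u=v]$ for $u\in V$. So $x^v$ is integral.

Put $X=\sum_vx^v$. Then $x=KX+\xi$, where $\xi$ depends on the nest but not on $K$. There are finitely many nests, and $X$ is integral. So for large $K$, at every vertex,

(16) $X\ge0$, and $d(Z)\ge|W-Z|$ holds at $X$ for every odd $Z$.

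We show, from $W$ inward, that every $x^v$ is nonnegative. Suppose this holds on the edges leaving $B$. Then each $v$ enters one part of $B$, as in section 5. At each part $U$ other than the center, $x^v$ sums to $\kappa_U-[v\text{ enters }U]$ over the edges of $H_B$. Suppose that $x^v_f<0$ for some $v$ and some edge $f$ of $H_B$.

If $f$ is on the circuit, then $x^v_f$ depends on $v$ only through a term $\pm\frac12$. So all its values are at most zero and $X_f<0$, contrary to (16).

Otherwise $f$ is a bridge of $H_B$. Let $Y$ be the union of the parts on the side of $f$ away from the circuit or the center. Let $\alpha$ be the alternating sum of the $\kappa_U$ over that side, starting with a plus sign at $f$. Then $x^v_f=\alpha\pm1$ if $v$ enters a part in $Y$, and $x^v_f=\alpha$ otherwise. A negative value requires $\alpha\le0$. If $\alpha<0$, then again $X_f<0$.

If $\alpha=0$, then $Y$ is even and $Z=B-Y$ is odd. At $x^v$ the value of $d(Z)$ is $[v\notin Z]$ when $v$ enters a part in $Z$, and is $x^v_f\le1$ when $v$ enters a part in $Y$. It is $-1$ for some $v$. Summing over $v$ gives $d(Z)<|W-Z|$ at $X$, contrary to (16).

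In particular, the restriction of $x^r$ to $E$ is a nonnegative integer vector within the capacities, so it satisfies (15). The rows of the nest, with the right sides of (15), are tight at it. Hence $D_b$ is a resolution.

For the diameter we use the following result [10, theorem 3]: *if the normal cone at every vertex of an $m$-dimensional polytope in $\mathbb R^m$ contains a Euclidean ball of radius $\tau$ centered on the unit sphere, then the diameter is at most $(8m/\tau)(1+\ln(1/\tau))$.* Its authors verify such a condition for the perfect matching polyhedron. We verify it for $D_b$.

The description of $x^v_f$ above shows that $|x^u_f-x^v_f|\le2$ for all $u$, $v$ and $f$. Statement (13) and its proof hold with $q_v=c\cdot x^v$. Also $|F|=|\mathcal L|-1\le2n+1$. So each multiplier, as a linear form in $c$, has $O(n)$ nonzero coefficients, each at most 5 in absolute value. Its Euclidean norm is $O(\sqrt n)$.

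Let $c$ be the sum of the rows at a vertex. Its components are $O(n)$, so its norm is $O(n\sqrt m)$. Its multipliers are all 1, so the normal cone contains a ball of radius $\Omega(1/\sqrt n)$ about it. We may therefore take $1/\tau=O(n^{3/2}m^{1/2})$, and $D_b$ has diameter $O((mn)^{3/2}\log n)$.

Every vertex of $C_b$ is the unique maximizer of some $c$, and so arises from the basis of some vertex of $D_b$. Adjacent vertices of $D_b$ share $m-1$ independent rows, so they give equal or adjacent vertices of $C_b$. The bound passes to $C_b$. ∎
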